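# The Cost of a Digit in Bayesian Optimization with Expensive Integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a sum or integral can typically be maximized from $N$ exact evaluations of its integrand. The prior is a separable Gaussian process with Matérn smoothness $\nu$ in the design variable. Let $e_m$ be the error of the best $m$-node quadrature rule. For $\nu<1$ we show that each digit of accuracy costs $e_0+\dots+e_{N-1}$ evaluations. The lower bound holds for every adaptive policy and every kernel in the integrated variable, and an elimination algorithm attains it up to logarithms. When $e_m\asymp m^{-r}$ with $r\ne1$ we find the exact order. At the Monte Carlo rate the best typical regret is $\exp(-\Theta(\sqrt N))$, although the optimal value cannot be estimated to better than order $N^{-1/2}$. For $r>1$, evaluations of the integrand are as useful, up to a constant factor, as exact evaluations of the integral. Roughness is essential: for $\nu>1$ the best rate is polynomial, and we find its exponent.

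## 1 Introduction

We study the problem
$$\max_{x\in A}G(x),\qquad G(x)=\sum_{w}F(x,w)p(w)\quad\text{or}\quad G(x)=\int F(x,w)p(w)\,dw,$$
where $A=[0,1]^d$, the weights $p$ are known, and each evaluation of $F$ costs one unit. Toscano-Palmerin and Frazier (2018) proposed Bayesian Quadrature Optimization (BQO) for this problem. Their premise is that a method which chooses $x$ and $w$ together need not compute $G(x)$ in full. We ask how much of the integration can be avoided: *how many evaluations of the integrand does one more digit of accuracy cost?* Here the number of digits is the logarithm of the inverse regret.

The question is relevant in three settings:

1. In cross-validation with $M$ folds, one value of $G$ costs $M$ evaluations.
2. In simulation with common random numbers, $w$ is a seed and $G$ is an average over infinitely many seeds.
3. In design under a continuous environmental condition $w$, a value of $G$ can only be approximated by quadrature.

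**Potential Solution Approaches:** One could estimate $G$ at each candidate to within the target regret. The regret is then limited by the quadrature error. One could instead analyze the expected regret, on which BQO's value of information is based. This is at least of the order of the squared quadrature error (Proposition 2). For rough priors both approaches are misleading. Optimization needs only differences of $G$, and the expected regret is dominated by rare near-ties. We therefore study the distribution of the regret.

**Contributions:** Let the prior be separable, with smoothness $\nu$ in $x$, and let $e_m$ be the optimal $m$-node quadrature error in $w$.

First, for $\nu<1$ and an arbitrary kernel in $w$, we show that a budget $N$ buys $N/\sum_{m<N}e_m$ digits, up to logarithmic factors. For $M$ exchangeable, positively correlated folds, a digit costs about $\sqrt M$ evaluations.

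Second, when $e_m\asymp m^{-r}$ with $r\neq1$, we determine the number of digits up to constants.

Third, we show that there is a transition at $\nu=1$: integrals with rough sample paths are far easier to maximize than those with smooth ones. For $e_m\asymp m^{-r}$ the results are as follows. In the last two rows, the lower bounds apply when the maximizer is interior.

| Case | Best typical regret |
|---|---|
| $\nu<1,\ r<1$ | $\exp(-\Theta(N^r))$ |
| $\nu<1,\ r=1$ | $\exp(-N^{1+o(1)})$ |
| $\nu<1,\ r>1$ | $\exp(-\Theta(N/(\log N)^{d/(2\nu)}))$ |
| $\nu=1$ | below every power of $N$ |
| $1<\nu<2$ | $N^{-r\nu/(\nu-1)+o(1)}$ |
| $\nu\ge2$ | $N^{-2r+o(1)}$ |

**Detailed Discussion of Related Work:** Toscano-Palmerin and Frazier (2018) prove that BQO is consistent for finite sums. Pearce et al. (2019) treat infinitely many seeds and prove consistency on finite design sets. Neither gives a rate. Ha et al. (2024) and Amici et al. (2026) quantify the benefit of common random numbers and stratification for smooth objectives, and obtain polynomial complexities.

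Sample average approximation is known to find an exact solution, with exponentially small failure probability, for finite problems (Kleywegt et al. 2002) and for convex problems with a sharp optimum (Shapiro and Homem-de-Mello 2000). These results rest on a fixed margin. Our objectives have near-ties at arbitrarily small scales, and no policy finds an exact solution with positive probability.

The closest results assume that $G$ itself can be evaluated exactly. For Brownian motion, Calvin et al. (2017) obtain every polynomial rate, and Grill et al. (2018) reach accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations. Calvin (2007) bounds the average error below by $\exp(-cN/\log N)$. We allow a budget that never yields one exact value of $G$. To our knowledge, neither superpolynomial rates nor a cost per digit were known for Gaussian process priors in this situation.

We borrow several ideas. The first bound in Lemma 2 extends a Brownian estimate of Grill et al. (2018). Our algorithm combines paired racing (Moore and Lee 1994), chaining for Gaussian process optimization (Contal et al. 2015), and the multilevel principle that small differences need few nodes (Heinrich and Sindambiwe 1999). Our lower bound compares correlated copies of a Gaussian field, as in the study of chaos (Chatterjee 2014). See Vidmar and Warren (2024) on the sensitivity of Brownian maxima.

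We set up the model in §2, motivate the algorithm in §3 and specify it in §4. The main theorems are in §5, examples in §6 and conclusions in §7. Proofs are in the appendix.

## 2 Statistical Model

Let $k$ be a stationary kernel on $\mathbb R^d$ whose spectral density lies between two positive multiples of $(1+\|\zeta\|^2)^{-\nu-d/2}$, such as the Matérn kernel. Let $X$ be a centered Gaussian process with kernel $k_W$ on a separable metric space $W$. Let $I$ be its sum or integral against $p$, scaled so that $\operatorname{Var}I=1$. The prior on $F$ is centered, has continuous paths, and has kernel
$$\Sigma_0(x,w,x',w')=k(x,x')\,k_W(w,w').$$
Then $G$ has kernel $k$, and $\operatorname{Cov}(F(x,w),G(x'))=k(x,x')\operatorname{Cov}(X(w),I)$. We use only these covariances, so $I$ may also be a limit of averages.

The *error* of nodes $w_1,\dots,w_m$ is the conditional standard deviation of $I$ given $X(w_1),\dots,X(w_m)$. Let $e_m$ be its infimum over nodes, so that $1=e_0\ge e_1\ge\cdots$, and put
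$$\bar e_N=\frac1N\sum_{m=0}^{N-1}e_m\in[1/N,1].$$

A policy with budget $N$ makes at most $N$ exact evaluations of $F$, adaptively and possibly at random, and returns $\hat x\in A$. Its regret is $R_N=G^*-G(\hat x)$, where $G^*=\max_AG$.

We write $|\cdot|$ for the maximum norm. The standard normal density, distribution function and tail are $\varphi,\Phi,\bar\Phi$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and $k$, except that under an assumption such as $e_m\asymp m^{-r}$ they may also depend on $r$ and the implied constants.

We use four standard facts. See Adler and Taylor (2007) for the last two.

* **(F1)** After adaptive sampling of a Gaussian process, the posterior is the Gaussian posterior computed as if the sampled points had been fixed in advance.
* **(F2)** Suppose nodes have error $\sigma$ and $E[I\mid X(w_1),\dots,X(w_m)]=\sum_lb_lX(w_l)$. Put $\hat G=\sum_lb_lF(\cdot,w_l)$. Then $G-\hat G$ has kernel $\sigma^2k$ and is independent of the functions $F(\cdot,w_l)$, as one checks from the covariances.
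* **(F3)** Almost surely $G\in C^\beta(A)$ for every $\beta<\nu$. Suppose $\nu<1$, and let $g$ be a centered continuous Gaussian process whose kernel is dominated by $k$ in the positive semidefinite order. By Dudley's bound, the oscillation of $g$ on a cube of side $h$ has $L^2$ norm at most $Ch^\nu$.
* **(F4)** If $V$ is the supremum of a bounded separable centered Gaussian family with variances at most $v$, then $P(V>EV+t)\le\exp(-t^2/(2v))$ for $t>0$.

## 3 Conceptual Description of the Paired Elimination Algorithm

This section is informal. Let $\nu<1$, and suppose the maximizer has been confined to a region of diameter $h$. Differences of $G$ in this region have size $h^\nu$. By (F2), evaluating two of its points at the same $m$ nodes determines their difference to within $e_mh^\nu$. The relative precision $e_m$ does not deteriorate as $h$ shrinks.

To halve the region, we must decide between separated local peaks. The relative gap between the best two is below $\theta$ with probability about $\theta$. So more than $m$ nodes are needed with probability about $e_m$, and the mean cost of a halving is about $\sum_me_m$. Most digits are cheap, and occasional near-ties are expensive.

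For $\nu>1$ this fails. The error in a difference is $e_mh$, while the differences near an interior maximizer are of smaller order than $h$.

The Paired Elimination (PE) algorithm keeps a set of surviving points and joins them by a tree of pairs. It gives each pair a number of nodes that depends on the distance between its two points. A near-tie between distant peaks therefore requires only a few expensive comparisons.

## 4 Computation of the Paired Elimination Algorithm

Table 1 collects our notation. We fix a smooth function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and is supported in $(-1,2)^d$.

*Table 1: Table of Notation.*

| Symbol | Meaning |
|---|---|
| $h_i,\ s_i$ | $2^{-i}$ and $\kappa h_i^\nu$, with $\kappa$ from Lemma 1 |
| $\mathcal D_i$ | closed dyadic cubes in $A$ of side $h_i$ (level $i$) |
| $Q^+$ | open cube concentric with $Q$, with three times its side |
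| $\psi_Q(x)$ | $s_i\psi((x-x_0)/h_i)$, for $Q=x_0+[0,h_i]^d\in\mathcal D_i$ |
| $S(\delta)$ | $\{x\in A:G(x)\ge G^*-\delta\}$ |
| $n_i(\lambda)$ | number of $Q\in\mathcal D_i$ that meet $S(\lambda s_i)$ |
| $\tilde n_i(\lambda)$ | number of these cubes for which $Q^+$ misses the maximizer $x^*$ |

### 4.1 Preliminary Estimates for Near-Optimal Points

Both lemmas hold for every $\nu>0$. The first lets us split independent bumps off the prior.

**Lemma 1.** *There is $\kappa\in(0,1]$ such that $k(x,x')-\sum_j\psi_{Q_j}(x)\psi_{Q_j}(x')$ is positive semidefinite for every finite family of dyadic cubes $Q_j$ of distinct levels. Consequently we may realize the prior as*
$$F(x,w)=F_0(x,w)+\sum_j\psi_{Q_j}(x)X_j(w),\qquad G=G_0+\sum_j\xi_j\psi_{Q_j},\tag{1}$$
*where the $(X_j,\xi_j)$ are independent copies of $(X,I)$, independent of $(F_0,G_0)$.*

The second bounds the frequency of near-ties, uniformly in the scale.

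**Lemma 2.** *The maximizer $x^*$ is almost surely unique. For all $i\ge0$, $\lambda\ge1$ and $0<\theta\le1$,*
$$E\,n_i(\lambda)\le C\lambda^{d/\nu},\qquad E\,\tilde n_i(\theta)\le C\theta .$$
*In particular,*
$$P\big(\text{some }x\in S(\theta s_i)\text{ has }|x-x^*|\ge2h_i\big)\le C\theta.\tag{2}$$

### 4.2 Computation and Complexity of the Algorithm

Let $\nu<1$. By (F3) we can fix $C_1$ so that $G(x)-G(y)$ has standard deviation at most $C_1s_i$ whenever $|x-y|\le8h_i$.

For each *type* $\theta\in\{2^{l\nu}:l\in\mathbb Z\}$, the algorithm takes two parameters: a share $\omega(\theta)\ge0$ of the tolerance, with $\sum_\theta\omega(\theta)\le1/2$, and a confidence multiplier $z(\theta)>0$. Put
$$\sigma(\theta)=\frac{\theta\,\omega(\theta)}{C_1z(\theta)},\qquad m(\theta)=\#\{m\ge0:e_m\ge\sigma(\theta)\}.$$
When $m(\theta)$ is finite, fix $m(\theta)$ nodes with error below $\sigma(\theta)$.

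**Algorithm 1 (PE).** Set $A_0=A$. For stages $j=0,\dots,N-1$:

1. Choose nested sets $P_0\subset P_1\subset\cdots$, where $P_i$ is a maximal subset of $A_j$ with pairwise distances greater than $4h_i$. The set $P_0$ is a single point.
2. For $i\ge1$, pair each point of $P_i\setminus P_{i-1}$ with a point of $P_{i-1}$ within distance $8h_i$. Such a pair has type $\theta=s_j/s_i$.
3. For each pair, evaluate $F$ at both points and at all $m(\theta)$ nodes of its type. If this would exceed the budget, stop instead.
4. With $a$ the current posterior mean of $G$, set $A_{j+1}=\{x\in A_j:a(x)\ge\max_{A_j}a-s_j\}$.

Return any point of the last set constructed.

With the parameters of Appendix B, $m(\theta)=0$ for large $\theta$, so only finitely many $P_i$ need to be built.

**Proposition 1.** *Let $\nu<1$ and $\Lambda(\theta)=\max(\theta,\theta^{d/\nu})$. For $1\le J\le N$, PE satisfies $P(R_N>4s_J)\le CJ\Psi$, where*
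$$\Psi=\sum_\theta\Lambda(\theta)\Big[\min\big(1,m(\theta)/N\big)+\exp\big(-z(\theta)^2/2\big)\Big].$$

## 5 Asymptotic Analysis

Our main result identifies the cost of a digit. Its constants do not depend on $W$, $k_W$ or $p$.

**Theorem 1.** *Let $0<\nu<1$, $N\ge3$ and $0<\varepsilon\le1/2$.*

*(a) Every policy, including BQO, satisfies*
$$P(R_N\le\varepsilon)\le C\varepsilon^{\,c\,\bar e_N}.$$

*(b) PE, with parameters that do not depend on $\varepsilon$, satisfies*
$$P(R_N>\varepsilon)\le C(\log N)^{1+d/(2\nu)}\,\bar e_N\log(1/\varepsilon).$$

Let $D_N=\log(1/R_N)$. We say that $D_N$ has *optimal order* $b_N$ if, for each $\delta>0$, there are constants $a,a'>0$ such that for all large $N$:

* some policy has $P(D_N\ge ab_N)\ge1-\delta$;
* every policy has $P(D_N\ge a'b_N)\le\delta$.

**Theorem 2.** *Let $0<\nu<1$.*

*(a) If $e_m\asymp m^{-r}$ with $0<r<1$, then $D_N$ has optimal order $N^r$.*

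*(b) If $e_m=O(m^{-r})$ with $r>1$, then $D_N$ has optimal order $N/(\log N)^{d/(2\nu)}$.*

*PE attains both orders.*

Part (b) includes the case $e_1=0$, in which one evaluation returns $G(x)$ exactly. Thus for $r>1$, having to integrate costs only a constant factor.

**Corollary 1.** *Let $0<\nu<1$ and $e_m\asymp m^{-r}$ with $r>0$. There is a policy, not depending on $N$, for which $\log D_N/\log N\to\min(r,1)$ almost surely. Under any policy, the upper limit is almost surely at most $\min(r,1)$.*

*Proof.* We have $\bar e_N=N^{-\min(r,1)+o(1)}$. Run PE afresh with budgets $2^t$, $t\ge2$, and report the latest output. By Theorem 1(b), the run with budget $N=2^t$ has $D_N\ge(\log N)^{-3-d/(2\nu)}/\bar e_N$ except with probability $O(t^{-2})$. By Theorem 1(a), the probabilities $P(D_N\ge(\log N)^2/\bar e_N)$ are summable under any policy. Apply the Borel–Cantelli lemma to both bounds. ∎

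Neither the optimal value nor the expected regret converges this quickly.

**Proposition 2.** *Let $\nu>0$ and $e_N>0$. For every policy, every estimate $Y$ of $G^*$ based on its observations, and every $t>0$,*
$$P(|Y-G^*|\le te_N)\le Ct,\qquad ER_N\ge\tfrac12e_N^2\,EG^*.$$

Finally, the fast rates end at $\nu=1$.

**Theorem 3.** *Let $e_m\asymp m^{-r}$ with $r>0$, and let $\eta>0$.*

*(a) Let $\nu>1$, $\alpha=\min(\nu,2)$ and $q=r\alpha/(\alpha-1)$. Some sequence of policies has $P(R_N\le N^{-q+\eta})\to1$. Every sequence of policies has*
$$P(R_N\le N^{-q-\eta},\ x^*\in\operatorname{int}A)\to0,$$
*and $P(x^*\in\operatorname{int}A)>0$.*

*(b) If $\nu=1$, then for every $q>0$ some sequence of policies has $P(R_N\le N^{-q})\to1$.*

## 6 Examples

We return to the three settings of §1, with $\nu<1$.

### 6.1 Cross-Validation

Take $M$ equally weighted tasks with equal variances and common correlation $\rho\in(0,1)$. This is the equal-variance form of the task covariance used by Toscano-Palmerin and Frazier (2018). Gaussian conditioning gives
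$$e_m^2=\Big(1-\frac mM\Big)\frac{1-\rho}{1-\rho+m\rho},\qquad 0\le m\le M.$$
Hence $\sum_{m<N}e_m\asymp\sqrt{\min(M,N)}$, with constants depending only on $\rho$. For $N\ge M$, Theorem 1 shows that the best policy obtains $N/\sqrt M$ digits, up to powers of $\log N$. A policy that always evaluates every fold obtains $O(N/M)$ digits, by Theorem 1(a) with $e_1=0$ and budget $N/M$.

### 6.2 Common Random Numbers

Letting $M=\infty$ gives the model of Pearce et al. (2019) with proportional kernels and without their offset and white-noise terms. Here $e_m\asymp m^{-1/2}$. The best typical regret is $\exp(-\Theta(\sqrt N))$ in every dimension and for every $\nu<1$. For $\nu\ge2$ and an interior maximizer it is $N^{-1+o(1)}$.

### 6.3 Continuous Environmental Conditions

Let $p$ be uniform on $[0,1]^{d_W}$ and let $k_W$ be Matérn with smoothness $\nu_W$. Then $e_m\asymp m^{-1/2-\nu_W/d_W}$, the optimal rate of Sobolev quadrature (Ritter 2000). By Theorem 2(b), integration costs only a constant factor as soon as $\nu_W>d_W/2$.

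## 7 Conclusions

Under a rough separable prior, the cost of a digit is the sum of the quadrature errors, and the regret can be far smaller than the error in any value of the objective. Our results assume exact evaluations and a known prior, and they count only evaluations of $F$. We have not determined the sharp logarithmic factor in Theorem 1 in general, or the exact rate at $\nu=1$. The lower bounds apply to BQO, but we do not know whether BQO attains them.

# Appendix

## A Proofs of Results in Section 4

**Proof of Lemma 1.** The reproducing kernel Hilbert space of $k$ is $H^s(\mathbb R^d)$, $s=\nu+d/2$, with an equivalent norm $\|\cdot\|_k$. For $Q\in\mathcal D_i$, scaling gives $\|\psi_Q\|_{H^t}\le C\kappa h_i^{s-t}$ for $t\in\{0,2s\}$. If $Q'$ has level $i'\ge i$, then
$$|\langle\psi_Q,\psi_{Q'}\rangle_{H^s}|\le\|\psi_Q\|_{H^{2s}}\|\psi_{Q'}\|_{L^2}\le C\kappa^22^{-s(i'-i)}.$$
For small $\kappa$ it follows that $\|\sum_jb_j\psi_{Q_j}\|_k^2\le\sum_jb_j^2$ for all $b$. By duality, $\sum_j\langle f,\psi_{Q_j}\rangle_k^2\le\|f\|_k^2$. Taking $f=\sum_lu_lk(\cdot,x_l)$ gives the first claim.

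For (1), define $(F_0,G_0)$ as in §2 with this residual kernel in place of $k$. The two sides of (1) then have the same covariances. ∎

**Proof of Lemma 2.** For $Q\in\mathcal D_i$ put
$$\Delta_Q=\Big(\max_{A\setminus Q^+}G-\max_QG\Big)\Big/s_i,$$
with $\max\emptyset=-\infty$. Applying (1) to the single cube $Q$ gives $\Delta_Q=t-\xi$, where $\xi$ is standard normal and independent of $t$. Thus $P(\Delta_Q\le\lambda\mid t)=\bar\Phi(t-\lambda)$. Two distinct maximizers would force $\Delta_Q=0$ for some dyadic cube $Q$, so $x^*$ is almost surely unique.

Let $f_i(\lambda)=\sum_{Q\in\mathcal D_i}P(\Delta_Q\le\lambda)$. At most $3^d$ cubes of $\mathcal D_i$ have $x^*\in Q^+$. Any other cube has $\Delta_Q>0$, and it meets $S(\lambda s_i)$ exactly when $\Delta_Q\le\lambda$. Moreover, every cube that meets $S(\lambda s_i)$ has $\Delta_Q\le\lambda$. Hence
$$f_i(0)\le3^d,\qquad En_i(\lambda)\le f_i(\lambda)\le En_i(\lambda)+3^d.\tag{3}$$

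For $L\ge1$ and all $t$,
$$\bar\Phi(t-1/L)\le21\,\bar\Phi(t)+\exp(-L^2/2)\,\bar\Phi(t-L-1).$$
For $t\le L+1$ this follows from $\varphi(u)/\bar\Phi(u)\le1+\max(u,0)$. For $t>L+1$ it follows from $\varphi(u+L)\le\exp(-L^2/2)\varphi(u)$, valid for $u\ge0$. Taking expectations, summing over $Q$ and using (3), we get
$$En_i(1/L)\le22\cdot3^d+\exp(-L^2/2)\,En_i(L+1).\tag{4}$$

Given $\lambda\ge1$, let $\ell$ be the least integer with $2^{\ell\nu}\ge\lambda L$. If $i\ge\ell$, then $\lambda s_i\le s_{i-\ell}/L$, so $n_i(\lambda)\le2^{d\ell}n_{i-\ell}(1/L)$. If $i<\ell$, then $n_i(\lambda)\le2^{d\ell}$. Writing $\mu_i=\max_{i'\le i}En_{i'}(1/L)\in[1,\infty)$, we obtain in both cases
$$En_i(\lambda)\le2^d(\lambda L)^{d/\nu}\mu_i.\tag{5}$$
Fix $L$ so large that $2^d(L^2+L)^{d/\nu}\exp(-L^2/2)\le1/2$. Then (4) and (5) give $\mu_i\le22\cdot3^d+\mu_i/2$. So $\mu_i\le44\cdot3^d$, and (5) is the first bound.

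A cube counted by $\tilde n_i(\theta)$ has $0\le\Delta_Q\le\theta$. Since $\varphi(u)\le\bar\Phi(u-1)$ for all $u$, we have $P(t-\theta\le\xi\le t\mid t)\le\theta\,\bar\Phi(t-2)$. Therefore $E\tilde n_i(\theta)\le\theta f_i(2)\le C\theta$.

Finally, $x\in Q$ and $x^*\in Q^+$ imply $|x-x^*|<2h_i$, which gives (2). ∎

**Proof of Proposition 1.** Let $\mathcal G_0$ be the sure event. For $j\ge1$, let $\mathcal G_j$ be the event that $A_j$ is constructed and $x^*\in A_j\subset S(4s_j)$.

*One stage.* Say that a pair $(x,y)$ of type $\theta$ in a completed stage $j$ *errs* if
$$|(G-a)(x)-(G-a)(y)|>\omega(\theta)s_j.$$
By (F1) and (F2), given the observations at the end of the stage, this difference is centered normal. Its standard deviation is at most $\sigma(\theta)C_1s_i=\omega(\theta)s_j/z(\theta)$. So the pair errs with conditional probability at most $\exp(-z(\theta)^2/2)$.

Each point of $\bigcup_iP_i$ is joined to $P_0$ by a chain of pairs of distinct types, and these points are dense in $A_j$. If no pair errs, the oscillation of $G-a$ on $A_j$ is therefore at most $s_j$. If also $x^*\in A_j$, then $x^*\in A_{j+1}\subset S(2s_j)\subset S(4s_{j+1})$.

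*Counting pairs.* Let $K_j(\theta)$ be the number of pairs of type $\theta=s_j/s_i$ at stage $j$. The points of $P_i$ lie in distinct cubes of $\mathcal D_i$, and at most one of these points is within $2h_i$ of $x^*$. On $\mathcal G_j$ with $j\ge1$, this gives
$$K_j(\theta)\le\#P_i-1\le\tilde n_i(4\theta).$$
Also $K_0(\theta)\le2^{id}=\theta^{d/\nu}$. Lemma 2 yields $E[K_j(\theta)1_{\mathcal G_j}]\le C\Lambda(\theta)$.

The event $\mathcal G_j$ is not observable, so we replace it by one that is. Let $\mathcal F_j$ be the information available before stage $j$, and set
$$\mathcal C_j=\bigcap_{j'\le j}\{P(\mathcal G_{j'}\mid\mathcal F_{j'})\ge1/2\}.$$
On $\mathcal C_j$ the set $A_j$ has been constructed. Since $K_j(\theta)$ is $\mathcal F_j$-measurable,
$$E[K_j(\theta)1_{\mathcal C_j}]\le2E[K_j(\theta)1_{\mathcal G_j}]\le C\Lambda(\theta).\tag{6}$$

*All stages.* Let $\mathcal B$ be the event that, for some $j<J$, $\mathcal C_j$ holds and stage $j$ either stops or contains an erring pair. Such a stop forces
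$$\sum_{j<J}\sum_\theta1_{\mathcal C_j}K_j(\theta)\min(1,m(\theta)/N)\ge1/2.$$
Markov's inequality for stops, a union bound for errors, and (6) give $P(\mathcal B)\le CJ\Psi$.

Outside $\mathcal B$, induction shows that $\mathcal C_j$ implies $\mathcal G_{j+1}$ for each $j<J$. Let $\tau\ge1$ be the first $j$ at which $\mathcal C_j$ fails. For $j<J$,
$$P(\tau=j)\le2P(\tau=j,\ \mathcal G_j^c)\le2P(\tau=j,\ \mathcal B).$$
Hence $P(\mathcal G_J^c)\le P(\tau<J)+P(\tau\ge J,\ \mathcal B)\le2P(\mathcal B)$. On $\mathcal G_J$ the output lies in $A_J\subset S(4s_J)$. ∎

## B Upper Bounds for Rough Priors

**Proof of Theorem 1(b) and of attainability in Theorem 2.** In each case we choose parameters for which $\Psi\le C\Psi_N$, with an explicit $\Psi_N\ge1/N$. Take the least $J\ge1$ with $4s_J\le\varepsilon$. Proposition 1 then gives
$$P(R_N>\varepsilon)\le C\Psi_N\log(1/\varepsilon),\tag{7}$$
and this bound is trivial if $J>N$. The three claims follow from (7) and the three values of $\Psi_N$ below.

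The constant $c$ in each choice of $\omega$ is small enough that $\sum_\theta\omega(\theta)\le1/2$. All sums run over geometric progressions. We use
$$\min(N,m(\theta))=\#\{m<N:e_m\ge\sigma(\theta)\}.\tag{8}$$
Also $m(\theta)=0$ if $\sigma(\theta)>1$, and $m(\theta)\le C\sigma(\theta)^{-1/r}$ if $e_m=O(m^{-r})$.

*Parameters shared by the first two cases.* Let $L=\sqrt{\log N}$ and $v=\theta/L$, so that $\Lambda(\theta)\le L^{d/\nu}\Lambda(v)$. Take $z=2L\max(1,v)^{1/4}$ for all $v$, and $\omega=cv^{-1/4}$ for $v>1$. The exponential terms of $\Psi$ then total at most $CL^{d/\nu}/N$.

For $v>1$ we have $\sigma=cv^{1/2}$. So $m(\theta)=0$ unless $v\le C$, and (8) gives $\min(1,m(\theta)/N)\le C\bar e_N$. These terms total at most $CL^{d/\nu}\bar e_N$.

*Arbitrary $e_m$.* Take $\omega=c/\log N$ for $1/N\le v\le1$, so that $\sigma=cv/\log N$. Take $\omega=0$ for $v<1/N$. By (8),
$$\sum_{v\le1}v\min(1,m(\theta)/N)\le\frac CN+\frac1N\sum_{m<N}\ \sum_{v\le Ce_m\log N}v\le C\bar e_N\log N.$$
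Thus we may take $\Psi_N=(\log N)^{1+d/(2\nu)}\bar e_N$.

*The case $r>1$.* Take $\omega=cv^{(r-1)/2}$ for $v\le1$. Then $m(\theta)\le Cv^{-(r+1)/(2r)}$, so $\sum_{v\le1}v\,m(\theta)\le C$. Since $\bar e_N\le C/N$, we may take $\Psi_N=(\log N)^{d/(2\nu)}/N$.

*The case $r<1$.* Put $u=\theta N^r$ and $\gamma=(1-r)/(2+2d/\nu)$, so that $1-2\gamma>r$. For $u<1$ take $\omega=0$ and $z=1$. These types contribute at most $CN^{-r}$ to $\Psi$.

For $u\ge1$ take $\omega=cu^{-\gamma}$ and $z=u^\gamma$, so that $\sigma=cN^{-r}u^{1-2\gamma}$. There are three contributions.

* Since $\Lambda(\theta)\le N^{-r}u^{d/\nu}$, the exponential terms total at most $CN^{-r}$.
* For $\theta\le1$ we have $\theta m(\theta)/N\le CN^{-r}u^{1-(1-2\gamma)/r}$. The exponent of $u$ is negative, so these terms total at most $CN^{-r}$.
* For $\theta>1$ we have $m(\theta)\le CN^{2\gamma}$, and $m(\theta)=0$ unless $\theta\le CN^{2\gamma}$. These terms total at most $CN^{2\gamma(1+d/\nu)-1}=CN^{-r}$.

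Thus we may take $\Psi_N=N^{-r}$. ∎

## C Lower Bounds for Rough Priors

Throughout, $\nu<1$. The proofs use Lemmas 3 and 4, which follow them. Call level $i$ *calm* for a function $g$ at $x$ if the oscillation of $g$ on $\{y\in A:|y-x|\le6h_i\}$ is at most $Ts_i$, where $T$ is the constant of Lemma 3.

Let $n\ge2$ and $J=2n+4$, so that $J/16\le n/4$. Put $i_j=2j+2$ for $j=1,\dots,n$. For $Q\in\mathcal D_J$ with center $x_Q$, choose $y_j\in A$ with $|y_j-x_Q|=4h_{i_j}$, and a cube $B_j\in\mathcal D_{i_j}$ containing $y_j$. Then
$$B_j^+\subset\{x:2h_{i_j}<|x-x_Q|<6h_{i_j}\}.$$
So the $B_j^+$ are disjoint, and they miss every point within $8h_J$ of $x_Q$.

**Proof of Theorem 1(a).** Fix $Q\in\mathcal D_J$, and define
$$E_Q=\{x^*\in Q\},\qquad\hat E_Q=\{\operatorname{dist}(\hat x,Q)<2h_J\}.$$

*Step 1: $E_Q$ is an orthant event.* Apply (1) to $B_1,\dots,B_n$. We have $G=G_0$ on $Q$. Let $O$ be the event that $G_0(x)\le\max_QG_0$ at every $x\in A$ where all the $\psi_{B_j}$ vanish. Put
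$$t_j=\inf_{x\in A:\ \psi_{B_j}(x)>0}\frac{\max_QG_0-G_0(x)}{\psi_{B_j}(x)}.$$
Up to a null set, $E_Q=O\cap\{\xi_j\le t_j\text{ for all }j\}$. Both $O$ and the $t_j$ depend only on $G_0$.

Taking $x=y_j$ shows that $t_j\le T$ whenever $i_j$ is calm for $G_0$ at $x_Q$. Let $Z=\#\{j:t_j\le T\}$. Lemma 3 gives $P(Z<3n/4)\le2^{-(d+1)J}$.

*Step 2: one budget for each scale.* Draw independent random variables $U_1,\dots,U_n$, independent of everything else, with $P(U_j\ge m)=\exp(-m/N)$ for $m=0,1,\dots$. Each value $m<N$ has probability at least $1/(6N)$, so $E[e_{U_j}]\ge\bar e_N/6$.

Let $N_j$ be the number of evaluations with $x\in B_j^+$, and let $E'=\hat E_Q\cap\{N_j\le U_j\text{ for all }j\}$. Given $F$, $G$ and the run of the policy, all the caps $U_j$ are respected with probability $\exp(-\sum_jN_j/N)\ge1/3$. Hence
$$P(E_Q\cap\hat E_Q)\le3P(E_Q\cap E').$$

Let $\mathcal H_0$ be generated by $(F_0,G_0)$, the caps and the policy's randomization. Let $\mathcal H$ also contain the observations made before the policy first tries to exceed a cap. Then $E'\in\mathcal H$, and the Cauchy–Schwarz inequality gives
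$$P(E_Q\cap\hat E_Q)\le3\,P(\hat E_Q)^{1/2}\,\big(E[P(E_Q\mid\mathcal H)^2]\big)^{1/2}.\tag{9}$$

*Step 3: the remaining uncertainty.* Given $\mathcal H_0$, an observation reveals either nothing or one value of one $X_j$. At most $U_j$ values of $X_j$ enter $\mathcal H$. By (F1), given $\mathcal H$ the $\xi_j$ are independent normal variables with standard deviations at least $e_{U_j}$.

Apply Lemma 4 conditionally on $\mathcal H_0$, and then average over the caps:
$$E[P(E_Q\mid\mathcal H)^2]\le E\Big[1_O\prod_j\Phi(t_j)\,(1-c\bar e_N)^Z\Big]=E\big[1_{E_Q}(1-c\bar e_N)^Z\big].$$
By Step 1, this is at most $P(E_Q)\exp(-c\bar e_NJ)+2^{-(d+1)J}$.

*Step 4: summing over cubes.* There are $2^{dJ}$ cubes, with $\sum_QP(E_Q)\le2^d$ and $\sum_QP(\hat E_Q)\le5^d$. Summing (9) and using the Cauchy–Schwarz inequality again,
$$P(|\hat x-x^*|<2h_J)\le C\exp(-c\bar e_NJ).$$
By (2) with $\theta=h_J$,
$$P(R_N\le h_Js_J)\le P(|\hat x-x^*|<2h_J)+C2^{-J}.\tag{10}$$
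If $\varepsilon\le h_8s_8$, take the largest even $J$ with $h_Js_J\ge\varepsilon$. Then $J\ge c\log(1/\varepsilon)$, and the claim follows. Larger $\varepsilon$ are covered by increasing $C$. ∎

**Proof of the lower bounds in Theorem 2.** Part (a) follows from Theorem 1(a), because $\bar e_N\asymp N^{-r}$. For part (b) we give an argument that holds for every $k_W$.

Condition on the whole run of the policy, and take $Q\in\mathcal D_J$ containing $\hat x$. Call $B_j$ *sparse* if it contains at most $4N/n$ of the evaluated points $x$. At least $3n/4$ of the $B_j$ are sparse.

Let $\ell$ be the least integer with $\lfloor2^\ell/3\rfloor^d>4N/n$. Each sparse $B_j$ contains a cube $B_j'$ of level $i_j+\ell$ such that $(B_j')^+\subset B_j$ contains no evaluated point. The bumps $\psi_{B_j'}$ vanish at all evaluated points. By (F1) and Lemma 1, the posterior can therefore be realized as $G=G_0+\sum_j\xi_j\psi_{B_j'}$, with independent standard normal $\xi_j$ that are independent of $G_0$.

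For sparse $j$, write
$$\Delta_j=\Big(\max_{x\in A:\,|x-\hat x|\le2h_J}G(x)-\max_{B_j'}G\Big)\Big/s_{i_j+\ell}=t_j-\xi_j,$$
where $t_j$ depends only on $G_0$ and the run.

By Lemma 3, except on an event of unconditional probability $2^{-J}$, $G$ has at most $n/4$ levels in $\{1,\dots,J\}$ that are not calm at each center of a cube of $\mathcal D_J$. Put $y=T2^{\ell\nu}$. Outside that event, $|\hat x-x^*|<2h_J$ implies both of the following:

* (i) $\Delta_j\ge0$ for every sparse $j$;
* (ii) $\Delta_j\le y$ for at least $n/2$ sparse $j$.

Now condition on $G_0$ as well. If at least $n/4$ of the $t_j$ are at most $y+3$, then (i) has probability at most $\Phi(y+3)^{n/4}$. Otherwise (ii) requires at least $n/4$ of the $\xi_j$ to exceed $3$, which has probability at most $2^n\bar\Phi(3)^{n/4}\le2^{-n}$. Therefore
$$P(|\hat x-x^*|<2h_J)\le2^{-J}+2^{-n}+\Phi(y+3)^{n/4}.$$

Take $n=\lceil KN/(\log N)^{d/(2\nu)}\rceil$. Since $y\le C(1+N/n)^{\nu/d}$, a large constant $K$ ensures $y+3\le\sqrt{\log N}$ for large $N$. Then $\bar\Phi(y+3)\ge N^{-1/2-o(1)}$, and the bound tends to zero uniformly over policies. Equation (10) completes the proof. ∎

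**Lemma 3.** *There is $T>0$ with the following property. Let $g$ be a centered continuous Gaussian process whose kernel is dominated by $k$, let $x\in A$, and let $J\ge1$. With probability at least $1-2^{-(d+1)J}$, at most $J/16$ of the levels $1,\dots,J$ are not calm for $g$ at $x$.*

*Proof.* Let
$$V_i=\sup_{y\in A:\,|y-x|\le6h_i}|g(y)-g(x)|/s_i,\qquad V=\Big(\sum_{i=1}^JV_i^2\Big)^{1/2}.$$
By (F3), $EV\le C\sqrt J$. Moreover, $V$ is the supremum of $\sum_ib_i(g(y_i)-g(x))/s_i$ over Euclidean unit vectors $b$ and admissible points $y_i$.

Put $\chi(u)=u^{-\nu}\min(1,u)$. By the spectral representation of $k$, each such sum has variance at most
$$C\int\Big(\sum_i|b_i|\,\chi(h_i\|\zeta\|)\Big)^2\|\zeta\|^{-d}\,d\zeta.$$
Because $0<\nu<1$, both $\sup_{u>0}\sum_i\chi(h_iu)$ and $\int_0^\infty\chi(u)\,du/u$ are bounded by constants. The Cauchy–Schwarz inequality therefore bounds the variance by $C$.

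By (F4), $P(V>T'\sqrt J)\le2^{-(d+1)J}$ for a large constant $T'$. When $V\le T'\sqrt J$, at most $J/16$ levels have $V_i>4T'$. Take $T=8T'$. ∎

**Lemma 4.** *Let $\xi$ be a standard normal vector in $\mathbb R^n$. Suppose that, given a $\sigma$-field $\mathcal H$, its coordinates are independent normal variables whose standard deviations $\sigma_j$ are at least constants $\epsilon_j\in[0,1]$. Then for constants $t_j\in[-\infty,\infty)$,*
$$E\big[P(\xi_j\le t_j\text{ for all }j\mid\mathcal H)^2\big]\le\prod_j\Phi(t_j)\big(1-c\,\epsilon_j1_{\{t_j\le T\}}\big),$$
*where $c\in(0,1)$ depends only on $T$.*

*Proof.* Let $Z,Z',Z''$ be independent standard normal vectors, independent of $\mathcal H$. Put
$$Y_j=E[\xi_j\mid\mathcal H]+(\sigma_j^2-\epsilon_j^2)^{1/2}Z_j''.$$
Without changing the joint law of $\xi$ and $\mathcal H$, we may assume $\xi_j=Y_j+\epsilon_jZ_j$. Since $Y$ and $Z$ are independent, dividing characteristic functions shows that the $Y_j$ are independent $N(0,1-\epsilon_j^2)$ variables.

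Let $\xi_j'=Y_j+\epsilon_jZ_j'$. By Jensen's inequality, the left side of the claim can only increase if we also condition on $Y$. It is therefore at most $\prod_jP(\xi_j\le t_j,\ \xi_j'\le t_j)$.

Drop the index $j$. It remains to show that $P(\xi'>t\mid\xi\le t)\ge c\epsilon$ for finite $t\le T$ and $\epsilon>0$. Since $\Phi$ is log-concave,
$$P(\xi\ge t-\epsilon\mid\xi\le t)\ge1-\Phi(T-\epsilon)/\Phi(T)\ge c\epsilon.$$
We can write $\xi'=(1-\epsilon^2)\xi+\epsilon\sqrt{2-\epsilon^2}\,\tilde Z$, with $\tilde Z$ standard normal and independent of $\xi$. On $\{t-\epsilon\le\xi\le t\}$, the first term is at least $t-\epsilon(1+T)$. So $\xi'>t$ whenever $\tilde Z>1+T$, an event of constant probability. ∎

## D The Optimal Value and Smoother Priors

Conditioning on the entire functions $F(\cdot,w_l)$ at the sampled nodes can only reduce the posterior covariance. Hence, by (F1) and (F2), under any policy with budget $N$,
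$$\text{the posterior kernel of }G\text{ dominates }e_N^2k.\tag{11}$$

**Proof of Proposition 2.** By (11) we may write $G=G'+e_Ng$, where $g$ has kernel $k$ and is independent of the pair formed by $G'$ and the run. Dividing characteristic functions shows that $G'$ is centered Gaussian with kernel $(1-e_N^2)k$. Therefore
$$EG(\hat x)=EG'(\hat x)\le\sqrt{1-e_N^2}\;EG^*,$$
which gives the second claim.

The bump $\psi_A$ equals $\kappa$ on $A$. Splitting it off $g$ by Lemma 1 writes $G^*-Y$ as $\kappa e_N\xi$ plus a variable independent of the standard normal $\xi$. This gives the first claim. ∎

**Proof of Theorem 3.** *Upper bounds.* Fix $b>0$ and a small $\eta'>0$. Choose $m=\lfloor N^{1-\eta'}\rfloor$ nodes with error $\sigma\le2e_m$. By (F2), $G=\hat G+\sigma g$, where $\hat G$ and $g$ are independent with kernels $(1-\sigma^2)k$ and $k$. The budget allows $\lfloor N^{\eta'}\rfloor$ exact evaluations of $\hat G$.

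We maximize $\hat G$ by branch and bound. Fix $\beta\in(0,\nu)$ and put $\delta_i=h_i^\beta\log N$. At level $i$:

1. Interpolate $\hat G$ on each current cube by a tensor polynomial, using a regular grid with $\lceil\nu\rceil+1$ points per axis.
2. Keep the cubes on which the maximum of the interpolant is within $2\delta_i$ of the largest such maximum, and split them.

At the first level with $2\delta_i\le N^{-b}$, return the maximizer of the interpolants. If the budget runs out earlier, return any point.

By (F3), with probability tending to one, the interpolation error is at most $\delta_i$ on every cube of every level $i$. On this event a cube containing the maximizer of $\hat G$ is always kept, and each kept cube contains a $4\delta_i$-optimal point of $\hat G$. By Lemma 2, the expected number of evaluations of $\hat G$ required on this event is at most
$$C\sum_i(\delta_i/s_i)^{d/\nu}\le N^{bd(1/\beta-1/\nu)+o(1)}.$$
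This is $o(N^{\eta'})$ if $\beta$ is close to $\nu$. So the event $\mathcal E=\{\hat G(\hat x)\ge\max_A\hat G-N^{-b}\}$ has probability tending to one. Both $\mathcal E$ and $\hat x$ depend only on $\hat G$.

Suppose $\nu\ge2$. Let $x'$ equal $\hat x$ on $\mathcal E$ and the maximizer of $\hat G$ otherwise. Since $x'$ is independent of $g$,
$$E[G^*-G(x')]\le\big(1-\sqrt{1-\sigma^2}\big)EG^*+N^{-b}.$$
Markov's inequality gives $R_N=O_P(\sigma^2+N^{-b})$.

Suppose $1\le\nu<2$, and fix $\beta_2>\nu$. Apply (2) with $\theta=h_i^{\beta_2-\nu}$ and the Borel–Cantelli lemma. This gives an almost surely finite $K$ with $|x-x^*|^{\beta_2}\le K(G^*-G(x))$ for all $x\in A$. By (F3), $g$ is Hölder continuous with exponent $\beta_1$, where $\beta_1=1$ if $\nu>1$, and $\beta_1<1$ is arbitrary if $\nu=1$. On $\mathcal E$,
$$R_N\le N^{-b}+\sigma\big(g(x^*)-g(\hat x)\big)\le N^{-b}+O_P(\sigma)\,R_N^{\beta_1/\beta_2}.$$
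Hence $R_N=O_P(N^{-b}+\sigma^{\beta_2/(\beta_2-\beta_1)})$.

In both cases $\sigma\le CN^{-r(1-\eta')}$. Taking $b$ large, $\eta'$ small, $\beta_2$ close to $\nu$ and $\beta_1$ close to $1$ proves (b) and the first claim of (a).

*Lower bound.* Fix $1<\beta<\alpha$, and put $t=(e_N/\log^2N)^{1/(\beta-1)}$. The following three statements hold with probability tending to one.

* $|\partial_1G(\hat x)|\ge e_N/\log N$. Indeed, by (11) this derivative is conditionally normal with standard deviation at least $ce_N$.
* The $(\beta-1)$-Hölder constant of $\partial_1G$ is at most $\frac12\log N$, by (F3).
* If $x^*$ is interior, then $S(N^{-q})$ is at distance more than $t$ from the boundary of $A$. This holds because $S(\delta)$ shrinks to $\{x^*\}$ as $\delta\to0$.

Suppose these hold, $x^*$ is interior, and $R_N\le N^{-q}$. Moving from $\hat x$ by $t$ in the uphill direction of the first coordinate stays in $A$. Therefore
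$$R_N\ge\frac{te_N}{\log N}-\frac{t^\beta\log N}2=\frac{te_N}{2\log N}=N^{-r\beta/(\beta-1)-o(1)}.$$
For $\beta$ close to $\alpha$ and $N$ large, this exceeds $N^{-q-\eta}$.

Finally, take $Q=[1/4,1/2]^d$ in the proof of Lemma 2. The event $\Delta_Q<0$ has positive probability, and it implies $x^*\in Q^+\subset\operatorname{int}A$. ∎
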